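# Explicitly quasiconvex set-valued optimization with general ordering cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Popovici (2007) proved that the upper image of a set-valued map into $\mathbb R^n$, ordered componentwise, has a radiant weakly efficient frontier whenever the map admits suitable selections staying strictly below one prescribed upper bound. We extend this theorem to general ordering cones by means of a descent condition in which several bounds are respected at once. Sets of bounds of arbitrary size suffice for every relatively solid convex cone in a real linear space. For a proper cone in $\mathbb R^n$, $n\ge2$, and an upper image with compact sections, $n-1$ bounds suffice, and the efficient outcome set is then an absolute retract. For the Lorentz cone with $n\geq 3$, both conclusions can fail with $n-2$ bounds. When no compactness is assumed, the proper cones for which descent below one bound implies radiance are exactly the polyhedral ones. Radiance also yields Pareto reducibility along the faces of the cone.

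**Keywords** Explicitly cone-quasiconvex maps · Set-valued optimization · Topological Helly theorem · Absolute retract · Pareto reducibility

**Mathematics Subject Classification** 90C29 · 26B25 · 52A35 · 54C55

## 1 Introduction

Two structural properties of convex multicriteria problems persist under explicit quasiconvexity and mild continuity. One is Pareto reducibility, studied by Lowe et al. (1984), Malivert and Boissard (1994) and Popovici (2005). The other is the contractibility of efficient frontiers. For sets with compact sections, it was proved by Peleg (1972) in the convex case and by Benoist (2003) for the simply shaded sets of Benoist and Popovici (2000). Both properties rest on the radiance of the weakly efficient frontier: if this frontier contains two comparable points, it contains the whole ray from the smaller through the larger.

The main result of Popovici (2007, Theorem 4.1) establishes radiance for set-valued maps $F$ into $\mathbb R^n$ with the componentwise order. It assumes that, for $v\in F(x)$, $v'\in F(x')$ and every bound $y$ with $v\le y$ and $v'<y$, the map $t\mapsto F((1-t)x+tx')$ has a componentwise upper semicontinuous selection $\varphi$ such that $\varphi(0)\le v$, $\varphi(1)\le v'$ and $\varphi(t)<y$ for $0<t<1$.

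Related structure theorems for multicriteria problems were obtained by Popovici (2006) and La Torre and Popovici (2010). Günther and Popovici (2019) characterized explicit quasiconvexity with respect to polyhedral cones. For general cones, contractibility is known under assumptions such as convexity (Luc 1985) or strict quasi cone-convexlikeness (Chen and Han 2023).

Our aim is to find the form of Popovici's theorem that is valid for general cones. Its literal transcription turns out to be false for the circular cone in $\mathbb R^3$. In the componentwise order, several bounds can be replaced by their infimum, whereas for other cones the number of bounds matters. We show that arbitrary sets of bounds always suffice. We then show that, for proper cones in $\mathbb R^n$ and upper images with compact sections, the least number of bounds that works for every cone is $n-1$. This number depends on the outcome space, and its role differs from that of the Helly number in Popovici (2008), which limits the number of criteria in the subproblems.

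Section 2 introduces the descent conditions and relates them to explicit quasiconvexity. Section 3 proves a Helly-type theorem for upward sets. Section 4 contains the main result (Theorem 4.1), its sharpness (Theorem 4.2), and the applications to Pareto reducibility and contractibility.

## 2 Descent below upper bounds

Let $Y$ be a real linear space and $C\subset Y$ a convex cone, containing $0$, whose relative algebraic interior $\operatorname{icr}C$ is nonempty. We write $y\le y'$ if $y'-y\in C$, and $y<y'$ if $y'-y\in\operatorname{icr}C$. For $B\subset Y$, the notation $y\le B$ (resp., $y<B$) means that $y\le b$ (resp., $y<b$) for all $b\in B$. Recall that $C+\operatorname{icr}C=\operatorname{icr}C$, and that $d+ty\in\operatorname{icr}C$ whenever $d\in\operatorname{icr}C$, $y\in C-C$ and $|t|$ is small.

A set $Z\subset Y$ is *upward* if $Z=Z+C$. For such a set we put
$$U:=Z+\operatorname{icr}C,\qquad W:=\operatorname{WMin}Z=Z\setminus U,\qquad Z_y:=Z\cap(y-C).$$
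The sets $Z_y$ are the *sections* of $Z$. The set $U$ is upward, so a point of $Z$ lying below a point of $W$ belongs to $W$. The frontier $W$ is *$C$-radiant* if $z+\mathbb R_+(z'-z)\subset W$ for all $z,z'\in W$ with $z\le z'$. It follows directly that radiance is equivalent to
$$z+t(y-z)\in U\quad\text{whenever } z\in Z,\ y\in U,\ z\le y,\ t\in\,]0,1].\tag{1}$$

Throughout, $S$ is a nonempty convex subset of a real linear space and $F:S\to2^Y$ satisfies $F(S)\ne\emptyset$. The *upper image* of $F$ is $F(S)+C$, and $\ell_{x,x'}(t):=(1-t)x+tx'$ for $t\in[0,1]$.

**Definition 2.1** Let $B\subset Y$ be nonempty. A triple $(v,v',B)$ is *admissible* if $v\le B$ and $v'<b_0\le B$ for some $b_0\in Y$. A set $A\subset Y$ *descends below $B$* if, for all $v,v'\in A$ with $(v,v',B)$ admissible and all $p>v$, there exists $u\in A$ such that
$$u<p\quad\text{and}\quad u<B.$$
We say that $A$ has property $(D_k)$ if it descends below every nonempty set with at most $k$ elements, and property $(D)$ if it descends below every nonempty set.

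For finite $B$, admissibility means just $v\le B$ and $v'<B$. Moreover, $A$ descends below $B$ if and only if $A+C$ does.

Call $\varphi:[0,1]\to Y$ *$C$-upper semicontinuous at $0$* if, for every $p>\varphi(0)$, we have $\varphi(t)<p$ for all small $t$. For $C=\mathbb R^n_+$ this is componentwise upper semicontinuity at $0$.

**Proposition 2.1** *The following assertions hold.*

(a) *Let $B$ be nonempty. Suppose that, for all $(x,v),(x',v')\in\operatorname{gr}F$ with $(v,v',B)$ admissible, $F\circ\ell_{x,x'}$ has a selection $\varphi$ which is $C$-upper semicontinuous at $0$ and satisfies $\varphi(0)\le v$ and $\varphi(t)<B$ for $t\in\,]0,1[$. Then $F(S)$ descends below $B$.*

(b) *If $Y=\mathbb R^n$ and $C=\mathbb R^n_+$, then $(D_1)$ implies $(D)$.*

(c) *If $F(S)+C$ is convex, then $F(S)$ has property $(D)$.*

*Proof* (a) Take $u=\varphi(t)$ with $t>0$ small.

(b) If $(v,v',B)$ is admissible and $y$ is the componentwise infimum of $B$, then $v\le y$ and $v'<y$. Any $u<y$ satisfies $u<B$.

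(c) For $t\in\,]0,1]$, the point $v+t(v'-v)$ belongs to $F(S)+C$ and lies strictly below $B$. Since $v'-v\in C-C$, it lies strictly below $p$ when $t$ is small. □

**Remark 2.1** By (a) and (b), the hypothesis of Popovici (2007, Theorem 4.1) implies $(D)$. For a general cone, property $(D_k)$ follows from the same selection hypothesis with $k$ bounds $y$ in place of one.

The next lemma is the algebraic step towards radiance.

**Lemma 2.1** *Let $Z$ be upward, let $m\ge1$ be an integer, and let $z,z'\in Z$ and $y\in Y$ satisfy $z\le y$ and $z'<y$. Put $p:=z+(y-z')/m$ and*
$$B:=\{y-k(u-z)\mid k\in\{0,\dots,m-1\},\ u\in Z_p\}\cap(z+C).\tag{2}$$
*If $Z$ descends below $B$, then $z+(y-z)/m\in U$.*

*Proof* Let $d:=(y-z')/m\in\operatorname{icr}C$. We have $y\in B$ and $z\le B$. Every $b\in B$ satisfies $b\ge y-(m-1)d=z'+d$. Thus $(z,z',B)$ is admissible, and there is $u\in Z$ with $u<p$ and $u<B$.

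Set $y_k:=y-k(u-z)$. If $k\le m-1$ and $y_k\ge z$, then $y_k\in B$. Hence $u<y_k$, which means that $y_{k+1}>z$. Starting from $y_0=y\ge z$, we obtain $y_m>z$, that is, $u<z+(y-z)/m$. □

A cone $C\subset\mathbb R^n$ is *proper* if it is closed, convex and pointed, with nonempty interior. Whenever we consider such a cone, we assume $n\ge2$, fix $e\in\operatorname{int}C$, and use the norm whose unit ball is $\{y\mid -e\le y\le e\}$. We denote by $\mathcal E$ the set of functionals $\xi$ that generate extreme rays of the dual cone $C^+$ and satisfy $\xi(e)=1$. The set $\mathcal E$ spans the dual space. Also, $y\in C$ (resp., $y\in\operatorname{int}C$) if and only if $\xi(y)\ge0$ (resp., $\xi(y)>0$) for all $\xi\in\mathcal E$.

The following property of extreme directions is essentially the one used by Benoist et al. (2003).

**Lemma 2.2** *Let $C$ be proper, $\xi\in\mathcal E$ and $a\in\mathbb R$. For every nonempty compact set $K\subset\{\xi<a\}$ there is $b$ such that $\xi(b)<a$ and $y<b$ for all $y\in K$.*

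*Proof* By compactness there are points $p_1,\dots,p_N\in\{\xi<a\}$ such that each point of $K$ lies strictly below one of them. The problem of minimizing $\xi(b)$ subject to $b\ge p_i$ for all $i$ is strictly feasible and bounded below. By conic duality, its value is $\sum_i\eta_i(p_i)$ for some $\eta_i\in C^+$ with $\sum_i\eta_i=\xi$. Since $\xi$ is extreme, $\eta_i=\lambda_i\xi$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. The value is therefore less than $a$. □

## 3 A Helly-type theorem for upward sets

In this section $C\subset\mathbb R^n$ is proper and $Z$ is a nonempty upward set with compact sections. In particular, $Z$ is closed. The function
$$h(y):=\max\{t\in\mathbb R\mid y-te\in Z\}$$
is finite and nondecreasing, and satisfies $h(y+te)=h(y)+t$. Hence it is continuous. We have $U=\{h>0\}$ and $W=\{h=0\}$. If $\pi:\mathbb R^n\to\mathbb R^{n-1}$ is linear with kernel $\mathbb Re$, then
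$$(\pi,h):\mathbb R^n\to\mathbb R^{n-1}\times\mathbb R\quad\text{is a homeomorphism.}\tag{3}$$

For a nonempty compact set $B$, put
$$U(B):=\{u\in U\mid u<B\}.$$
This set is nonempty if and only if some point of $Z$ lies strictly below $B$. Likewise, the point $u$ in Definition 2.1 can be taken in $U$, by adding a small multiple of $e$. For a tuple $y=(y_1,\dots,y_j)$ we write $U(y):=U(\{y_1,\dots,y_j\})$ and $y+\delta e:=(y_1+\delta e,\dots,y_j+\delta e)$.

The next lemma trades one bound for one degree of connectivity. Arguments of this kind, by induction on the dimension of spheres, are familiar from the theory of suns (see Brown 1987).

**Lemma 3.1** *Assume that $Z$ has property $(D_k)$. Let $j\ge1$ and $q\ge0$ satisfy $j+q\le k$, and let $b=(b_1,\dots,b_j)$. Then every continuous map $f:\mathbb S^q\to U(b)$ is null-homotopic in $U(b)$.*

*Proof* We use induction on $q$, assuming the assertion for all smaller dimensions and all permitted $j$. Let
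$$\Omega:=\{y=(y_1,\dots,y_j)\mid y_i<b_i\text{ for all }i,\ U(y)\ne\emptyset\}.$$
Any two points of $\Omega$ are joined to $b-\eta e$ by segments in $\Omega$ when $\eta>0$ is small. So $\Omega$ is connected. Let $G$ be the set of those $y\in\Omega$ for which $f$ is homotopic in $U(b)$ to a map into $U(y)$. By compactness of $f(\mathbb S^q)$, the set $G$ is nonempty. We shall prove that $G=\Omega$.

Fix $y\in\Omega$ and choose $\varepsilon>0$ such that $y_i+(q+3)\varepsilon e<b_i$ for all $i$. We claim that, for some $\delta\in\,]0,\varepsilon]$,
$$z\in Z,\ \ z\le y_i+\delta e\text{ for all }i\quad\Longrightarrow\quad\exists\,u\in U(y-\delta e):\ u<z+\varepsilon e.\tag{4}$$
Otherwise there are points $z_m$ violating (4) for $\delta=1/m$. They lie in a compact section, so a subsequence converges to some $z\in Z$ with $z\le y_i$ for all $i$. Since $U(y)\neq\emptyset$, property $(D_k)$ gives $u\in U(y)$ with $u<z+\varepsilon e$. For large $m$ in the subsequence we have $u\in U(y-e/m)$ and $u<z_m+\varepsilon e$, a contradiction.

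Now let $g:\mathbb S^q\to U(y+\delta e)$ be continuous. Triangulate $\mathbb S^q$ so that $g(\sigma)$ has diameter less than $\varepsilon$ for every simplex $\sigma$. Choose $z_\sigma\in g(\sigma)$ and put
$$p_\sigma:=z_\sigma+(1+\dim\sigma)\varepsilon e,\qquad\Gamma_\sigma:=U(y-\delta e)\cap U(\{p_\sigma\}).$$
By (4), each $\Gamma_\sigma$ is nonempty. If $\tau$ is a proper face of $\sigma$, then $p_\tau\le p_\sigma$, so $\Gamma_\tau\subset\Gamma_\sigma$. Each $\Gamma_\sigma$ is defined by $j+1$ bounds. By the induction hypothesis, maps into it from spheres of dimension less than $q$ are null-homotopic. Proceeding skeleton by skeleton, we obtain a continuous map $g':\mathbb S^q\to U(y-\delta e)$ with $g'(\sigma)\subset\Gamma_\sigma$ for all $\sigma$.

Both $g$ and $g'$ lie pointwise below $g'':=g+(q+2)\varepsilon e$, and $g''<b_i$ for all $i$. Since $U$ is upward, the linear homotopies from $g$ and from $g'$ to $g''$ stay in $U(b)$. Hence $g$ and $g'$ are homotopic in $U(b)$.

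If $\|y_i'-y_i\|<\delta$ for all $i$, then $U(y-\delta e)\subset U(y')\subset U(y+\delta e)$. Thus, if one such $y'\in\Omega$ belongs to $G$, all of them do. Consequently $G$ is open and closed in $\Omega$, and $G=\Omega$.

Finally, take $u\in U(b)$. Then $(u,\dots,u)\in\Omega$, so $f$ is homotopic to a map $g$ into $U(\{u\})$. The maps $u+t(g-u)$, $t\in\,]0,1]$, also take their values in $U(\{u\})$. For small $t$, these values lie in the convex subset $\{w\mid u-h(u)e<w<u\}$ of $U(\{u\})$. Hence $f$ is null-homotopic. □

We need the following special case of the topological Helly theorem of Montejano (2014):

*Let finitely many open subsets of $\mathbb R^d$, $d\ge1$, be given. Suppose that any $d+1$ or fewer of them have a common point, and that the intersection of any $j$ of them is $(d-j)$-connected for $1\le j\le d$. Then all of them have a common point.*

Montejano requires only the vanishing of the reduced homology in degree $d-j$, which follows from $(d-j)$-connectedness.

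**Proposition 3.1** *Assume that $Z$ has property $(D_{n-1})$, and let $B$ be nonempty and compact. If $U(B')\ne\emptyset$ for every nonempty $B'\subset B$ with at most $n$ elements, then $U(B)\ne\emptyset$.*

*Proof* Suppose first that $B$ is finite. For nonempty $B'\subset B$, put $W(B'):=\{w\in W\mid w<B'\}$. The function $\gamma(w):=\max\{t\mid w+te\le B'\}$ is continuous and positive on $W(B')$. The map $(w,t)\mapsto w+t\gamma(w)e$ is a homeomorphism of $W(B')\times\,]0,1[$ onto $U(B')$.

By (3), $W$ is homeomorphic to $\mathbb R^{n-1}$. The sets $W(\{b\})$, $b\in B$, are open in $W$, and any $n$ or fewer of them meet. By Lemma 3.1, the intersection of $j\le n-1$ of them is $(n-1-j)$-connected. Montejano's theorem with $d=n-1$ gives $W(B)\ne\emptyset$, hence $U(B)\ne\emptyset$.

Now let $B$ be compact. The sets $\{b\in B^n\mid U(b-\delta e)\ne\emptyset\}$, $\delta>0$, form a nested open cover of $B^n$. So one of them equals $B^n$. For this $\delta$, let $B_0\subset B$ be a finite $\delta$-net of $B$. The finite case gives $U(B_0-\delta e)\ne\emptyset$. Every point of $B$ lies above a point of $B_0-\delta e$, so $U(B)\ne\emptyset$. □

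**Theorem 3.1** *Let $C\subset\mathbb R^n$ be proper, and let $Z$ be a nonempty upward set with compact sections and property $(D_{n-1})$. Then $Z$ descends below every nonempty compact set. Moreover, for finite nonempty $B$, every continuous map from a sphere into $U(B)$ is null-homotopic.*

*Proof* Let $B$ be compact, let $z,z'\in Z$ with $(z,z',B)$ admissible, and let $p>z$. Consider a nonempty set $B'\subset B\cup\{p\}$ with at most $n$ elements.

If $p\notin B'$, then $z'<B'$. If $B'=\{p\}$, then $z<B'$. In the remaining case, property $(D_{n-1})$ applied to $B'\setminus\{p\}$ gives a point of $Z$ strictly below $B'$. Thus $U(B')\ne\emptyset$ in all cases, and Proposition 3.1 gives $U(B\cup\{p\})\ne\emptyset$.

This proves the first assertion. In particular, $(D_k)$ holds for every $k$, so the second follows from Lemma 3.1. □

## 4 Set-valued optimization problems

For $A\subset Y$ and a convex cone $K\subset Y$, let
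$$\operatorname{Min}_KA:=\{a\in A\mid A\cap(a-K)\subset a+K\},\qquad\operatorname{WMin}A:=A\setminus(A+\operatorname{icr}C).$$
We write $\operatorname{Min}A$ for $\operatorname{Min}_CA$. Consider the problem

$$\text{(SVOP)}\qquad\text{minimize }F(x)\text{ with respect to }C,\quad\text{subject to }x\in S.$$

Its weakly efficient solutions form the set $\operatorname{WEff}(S\mid F):=F^{-1}(\operatorname{WMin}F(S))$, where $F^{-1}(A):=\{x\in S\mid F(x)\cap A\ne\emptyset\}$. Its efficient solutions with respect to a cone $K$ form the set $\operatorname{Eff}_K(S\mid F):=F^{-1}(\operatorname{Min}_KF(S))$.

**Theorem 4.1** *Let $Z:=F(S)+C$. The set $\operatorname{WMin}Z$ is $C$-radiant in each of the following cases:*

(a) *$C$ is a relatively solid convex cone in a real linear space, and $F(S)$ has property $(D)$;*

(b) *$C\subset\mathbb R^n$ is proper, $Z$ has compact sections, and $F(S)$ has property $(D_{n-1})$;*

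(c) *$C\subset\mathbb R^n$ is proper and polyhedral, and $F(S)$ has property $(D_1)$.*

*Conversely, for every relatively solid convex cone, radiance of $\operatorname{WMin}Z$ implies $(D_1)$.*

*Proof* We verify (1). Let $z\in Z$ and $y\in U$ with $z\le y$.

(a) Choose $z'\in Z$ with $z'<y$. By Lemma 2.1, $z+(y-z)/m\in U$ for all $m\ge1$. Since $U$ is upward, (1) follows.

(b) The set (2) is compact, because $Z_p$ is compact and $C$ is closed. By Theorem 3.1, $Z$ descends below it. We conclude as in (a).

(c) Fix $t\in\,]0,1]$ and let $w:=z+t(y-z)$. Since $\mathcal E$ is finite, there is $\varepsilon>0$ such that $\varepsilon\le t\xi(y-z)$ for all $\xi\in\mathcal E$ with $\xi(y-z)>0$. Property $(D_1)$ gives $u\in Z$ with $u<y$ and $u<z+\varepsilon e$. The first inequality yields $\xi(u)<\xi(w)$ when $\xi(y-z)=0$, and the second yields it for the other $\xi\in\mathcal E$. Thus $u<w$.

For the converse, let $z\in Z$, $z\le y\in U$ and $p>z$. For small $t>0$, the point $w:=z+t(y-z)$ satisfies $w<p$ and $w\le y$, and it belongs to $U$ by (1). Any $u\in Z$ with $u<w$ is as required. □

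**Remark 4.1** By Remark 2.1, case (a) contains Theorem 4.1 of Popovici (2007). Case (c) is a direct adaptation of the argument given there, and is included for comparison with the next theorem.

Let $L_n:=\{(t,s)\in\mathbb R\times\mathbb R^{n-1}\mid t\ge|s|\}$ be the Lorentz cone, where $|\cdot|$ is the Euclidean norm. The example in (b) below is suggested by the spherical two-piece property of Banchoff (1970).

**Theorem 4.2** *The following assertions hold.*

(a) *If a proper cone $C\subset\mathbb R^n$ is not polyhedral, there is an upward set with property $(D_1)$ whose weakly efficient frontier is not $C$-radiant.*

(b) *Let $C=L_n$, $n\ge3$. There is a constant map $F$ with a compact value that satisfies the hypothesis of Proposition 2.1(a) for all sets of at most $n-2$ bounds, with continuous selections joining $v$ to $v'$. For this map, $\operatorname{WMin}(F(S)+C)$ is not $C$-radiant and $\operatorname{Min}F(S)$ is a sphere of dimension $n-2$.*

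(c) *Let $C=L_n$, $n\ge3$. There is a closed upward set with property $(D_k)$ for every $k$ whose weakly efficient frontier is not $C$-radiant.*

*Proof* (a) We first find an extreme direction $c$ of $C$ and functionals $\xi_j\in\mathcal E$ such that
$$0<\xi_j(c)\to0.\tag{5}$$
Since $C$ has infinitely many extreme rays, there are unit extreme directions $c_j$ converging to some $c_0$, with $c_j\ne c_0$. By extremality, $c_j-c_0/2\notin C$. So some $\xi_j\in\mathcal E$ satisfies $\xi_j(c_j)<\xi_j(c_0)/2$, and then
$$0<\xi_j(c_0)<2\xi_j(c_0-c_j)\le2\|c_0-c_j\|\to0.$$
Write $c_0$ as a finite sum of extreme directions. One of the summands satisfies (5) along a subsequence.

Put $Z:=(\mathbb R^n\setminus(-C))\cup(-\mathbb R_+c)$. This set is upward because $c$ is extreme. We have $U=\mathbb R^n\setminus(-C)$ and $W=-\mathbb R_+c$. As $-c,0\in W$ and $c\in U$, the frontier is not radiant.

To verify $(D_1)$, let $z\in Z$, $z\le y\in U$ and $p>z$. If $z+t(y-z)\in U$ for all $t\in\,]0,1]$, we argue as in the converse part of Theorem 4.1. Otherwise $z$ and another point of the segment $[z,y]$ belong to $W$. Then $z=-\lambda c$ and $y=\alpha c$ with $\lambda\ge0$ and $\alpha>0$. Choose $\eta>0$ with $p\ge z+\eta e$. By (5), for large $j$ we have
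$$\xi_j(y)>0,\qquad\xi_j(p)\ge\eta-\lambda\xi_j(c)>0.$$
Lemma 2.2, applied to $\{-y,-p\}$ with $a=0$, gives $u<\{y,p\}$ with $\xi_j(u)>0$. This point does not belong to $-C$, so it belongs to $Z$.

(b) Let $F$ have the constant value $\Sigma:=\{(0,s)\mid |s|=1\}$. Consider $v=(0,s)$ and $v'=(0,s')$ in $\Sigma$, and bounds $b_i=(r_i,a_i)$, $1\le i\le n-2$, with $v\le b_i$ and $v'<b_i$. Then $r_i>0$. Define affine functions on $\mathbb R^{n-1}$ by
$$g_i(x):=1-2\langle x,a_i\rangle+|a_i|^2-r_i^2.$$
For $|x|=1$, the relations $(0,x)\le b_i$ and $(0,x)<b_i$ mean $g_i(x)\le0$ and $g_i(x)<0$, respectively.

Choose a unit vector $\nu$ orthogonal to all $a_i$. Let $\bar s$ and $\bar s'$ be the orthogonal projections of $s$ and $s'$ onto $H:=\nu^\perp$. Projection onto $H$ does not change the values of the $g_i$. Since $\dim H=n-2$, there is a nonzero $d\in H$ orthogonal to $a_1,\dots,a_{n-3}$, and we choose its sign so that $\langle d,a_{n-2}\rangle\ge0$. The ray $\bar s'+\mathbb R_+d$ contains a unit vector $x_0$, and $g_i(x_0)<0$ for all $i$.

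By means of the maps $x\mapsto x\pm\sqrt{1-|x|^2}\,\nu$, lift the segment $[\bar s,x_0]$ to a closed hemisphere containing $s$, and the segment $[x_0,\bar s']$ to one containing $s'$. The lifts meet at $x_0$. Together they give a continuous path $\varphi$ in $\Sigma$ from $v$ to $v'$, with $\varphi(t)<b_i$ for all $t>0$ and all $i$.

For a unit vector $s$, the points $(0,s)\le(1,0)$ are weakly efficient in $\Sigma+C$. The point $(2,-s)$ on their ray is not, because $(0,-s)<(2,-s)$. Finally, distinct points of $\Sigma$ are incomparable, so $\operatorname{Min}F(S)=\Sigma$.

(c) Put $Z:=\mathbb R^n\setminus(-\operatorname{int}C)$. Then $U=\mathbb R^n\setminus(-C)$ and $W=-\operatorname{bd}C$. For a unit vector $\omega$, we have $-(1,\omega),0\in W$ and $(1,\omega)\in U$. So $W$ is not radiant.

Take $e=(1,0)$. Let $B$ be finite, let $z,z'\in Z$ with $(z,z',B)$ admissible, and let $p>z$. Note that $B\subset U$. If $z\in U$, take $u=z-\eta e$ with $\eta>0$ small. Otherwise $z=-\lambda(1,\omega)$ with $\lambda\ge0$ and $|\omega|=1$.

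The functional $\xi_\omega(t,s):=t-\langle\omega,s\rangle$ belongs to $\mathcal E$. It is positive at $p$ and nonnegative on $B$. If it vanishes at $b\in B$, then $b=\alpha(1,\omega)$ with $\alpha>0$, so $\xi_{\omega'}(b)>0$ for every unit vector $\omega'\ne\omega$. Hence $\xi_{\omega'}$ is positive on $B\cup\{p\}$ for all unit vectors $\omega'\ne\omega$ close to $\omega$. As in (a), Lemma 2.2 gives $u\in Z$ with $u<B\cup\{p\}$. □

**Remark 4.2** Every nonempty upward set is the upper image of a constant map. Hence, in Theorem 4.1(c), polyhedrality cannot be replaced by any weaker assumption on the proper cone. In Theorem 4.1(b), the number $n-1$ cannot be lowered, and compactness of the sections cannot be replaced by closedness of $Z$. Theorem 4.2(b) also shows that Theorem 4.1 and Corollary 4.3 of Popovici (2007) become false if $\mathbb R^n_+$ is simply replaced by $L_n$, $n\ge3$.

We turn to Pareto reducibility, with $C$ again an arbitrary relatively solid convex cone. A *face* of $C$ is a convex subcone $\Phi\ni0$ such that $c,c'\in C$ and $c+c'\in\Phi$ imply $c\in\Phi$. Let $\mathcal F$ be the family of faces other than $C$. These faces do not meet $\operatorname{icr}C$. For $C=\mathbb R^n_+$, the cones $C-\Phi$, $\Phi\in\mathcal F$, are the cones $\{y\mid y_i\ge0\text{ for all }i\in I\}$ with $I\ne\emptyset$. The next result therefore extends the characterization given by Popovici (2005) for the componentwise order.

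**Proposition 4.1** *For an upward set $Z$, the frontier $W$ is $C$-radiant if and only if*
$$W=\bigcup_{\Phi\in\mathcal F}\operatorname{Min}_{C-\Phi}Z.\tag{6}$$
*Consequently, in each of the cases (a)–(c) of Theorem 4.1,*
$$\operatorname{WEff}(S\mid F)=\bigcup_{\Phi\in\mathcal F}\operatorname{Eff}_{C-\Phi}(S\mid F).$$

*Proof* Let $\Phi\in\mathcal F$ and $w\in\operatorname{Min}_{C-\Phi}Z$. Suppose that $z\in Z$, $\phi\in\Phi$ and $z\le w+\phi$. Then $z-w=c-\phi'$ for some $c\in C$ and $\phi'\in\Phi$. Since $(w+\phi-z)+c=\phi+\phi'\in\Phi$, we get $w+\phi-z\in\Phi$. It follows that $w+\Phi\subset W$ and $Z_w\subset w-\Phi$. Thus the inclusion $\supset$ in (6) always holds, and equality implies radiance.

Conversely, assume radiance and let $w\in W$. By Zorn's lemma there is a maximal convex cone $\Phi\subset C$ with $w+\Phi\subset W$. Clearly $\Phi\ne C$. We claim that
$$c\in C,\ \ \phi\in\Phi,\ \ w+\phi-c\in Z\quad\Longrightarrow\quad c\in\Phi.\tag{7}$$
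Indeed, for $\phi'\in\Phi$, both $w+\phi+\phi'-c$ and $w+\phi+\phi'$ belong to $W$. By radiance, $w+\phi+\phi'+tc\in W$ for all $t\ge0$, and hence $w+\phi'+tc\in W$. Maximality now gives $c\in\Phi$.

If $c,c'\in C$ and $\phi:=c+c'\in\Phi$, then $w+\phi-c=w+c'\in Z$. So $c\in\Phi$ by (7), and $\Phi$ is a face. If $z=w-c+\phi\in Z$ with $c\in C$ and $\phi\in\Phi$, then (7) gives $z-w\in\Phi-\Phi\subset C-\Phi$. Thus $w\in\operatorname{Min}_{C-\Phi}Z$.

For $Z=F(S)+C$, we have $\operatorname{WMin}F(S)=F(S)\cap W$, and $\operatorname{Min}_KF(S)=F(S)\cap\operatorname{Min}_KZ$ for every convex cone $K\supset C$. It remains to intersect (6) with $F(S)$ and take inverse images. □

Our last theorem concerns the efficient outcome set. Its proof does not use Benoist's theorem, although the polyhedral case follows the coordinatewise descent idea from the theory of simply shaded sets.

**Theorem 4.3** *Let $C\subset\mathbb R^n$ be proper, and let $Z:=F(S)+C$ have compact sections. Assume that $F(S)$ has property $(D_{n-1})$, or that $C$ is polyhedral and $F(S)$ has property $(D_1)$. Put $M:=\operatorname{Min}F(S)$. Then there is a continuous retraction $r:U\cup M\to M$ with $r(y)\le y$ for all $y\in U\cup M$. Moreover, $M$ is an absolute retract for metrizable spaces. It is locally contractible, and strongly contractible to each of its points.*

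*Proof* Note that $M=\operatorname{Min}Z\subset W$. We first show that, for every $\varepsilon>0$, there is a continuous map $T:U\to U$ such that
$$T(y)\le y\quad\text{and}\quad\|T(y)-z\|\le\varepsilon\quad\text{for all }y\in U,\ z\in Z_{T(y)}.\tag{8}$$
Let $\eta>0$.

*The case of property $(D_{n-1})$.* Fix $\xi\in\mathcal E$ and put $\mu(y):=\min\{\xi(z)\mid z\in Z_y\}$ for $y\in U$. The function $\mu$ is nonincreasing, and it is lower semicontinuous because the sections are compact. So the sets
$$V_u:=\{y\in U\mid u<y,\ \xi(u)<\mu(y)+\eta\},\qquad u\in U,$$
are open. They cover $U$: given $y\in U$, apply $(D_1)$ to a minimizer $z$ of $\xi$ on $Z_y$, with $p=z+\eta e$.

Choose a locally finite rectilinear triangulation of $U$ in which the closed star of each vertex is contained in some $V_u$ (see Munkres 1984, §16). Let $\operatorname{St}\sigma$ be the union of the closed simplices containing the simplex $\sigma$, and set
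$$\Gamma_\sigma:=\{u\in U\mid\operatorname{St}\sigma\subset V_u\}.$$
These sets are nonempty, and $\Gamma_\tau\subset\Gamma_\sigma$ when $\tau$ is a face of $\sigma$. Moreover,
$$\Gamma_\sigma=U(B_\sigma)\cap\{\xi<a_\sigma\},$$
where $B_\sigma$ is the finite set of vertices of $\operatorname{St}\sigma$ and $a_\sigma:=\eta+\min_{\operatorname{St}\sigma}\mu$.

By Lemma 2.2, every compact subset of $\Gamma_\sigma$ is contained in a set $U(B_\sigma\cup\{b\})\subset\Gamma_\sigma$. By Theorem 3.1, every continuous map from a sphere into $\Gamma_\sigma$ is therefore null-homotopic. We can thus construct, skeleton by skeleton, a continuous map $T_\xi:U\to U$ with $T_\xi(\sigma)\subset\Gamma_\sigma$ for all $\sigma$. It satisfies $T_\xi(y)<y$ and $\xi(T_\xi(y))<\mu(y)+\eta$. Consequently,
$$0\le\xi(u-z)<\eta\quad\text{whenever } z\in Z\text{ and } z\le u\le T_\xi(y).$$
Choose a basis $\xi_1,\dots,\xi_n\in\mathcal E$ of the dual space. For small $\eta$, the map $T:=T_{\xi_n}\circ\dots\circ T_{\xi_1}$ satisfies (8).

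*The polyhedral case.* Let $c_1,\dots,c_N$ be nonzero generators of $C$, and put $\tau_i(y):=\max\{t\ge0\mid y-tc_i\in Z\}$ for $y\in U$. Each $\tau_i$ is nondecreasing, and it is upper semicontinuous because the sections are compact. By Theorem 4.1(c) and (1), $y-tc_i\in U$ for $0\le t<\tau_i(y)$. As $U$ is open, $\tau_i$ is also lower semicontinuous. Hence
$$T_i(y):=y-\max\{\tau_i(y)-\eta,0\}\,c_i$$
defines a continuous map $U\to U$ with $\tau_i\circ T_i\le\eta$. Let $T:=T_N\circ\dots\circ T_1$. If $T(y)-\sum_it_ic_i\in Z$ with all $t_i\ge0$, then $t_i\le\eta$ for all $i$. This gives (8) for small $\eta$.

*The retraction.* Let $T^{(k)}$ satisfy (8) with $\varepsilon=1/k$, and put $r_k:=T^{(k)}\circ\dots\circ T^{(1)}$. For $l\ge k$ we have $r_l(y)\in Z_{r_k(y)}$, so $\|r_l(y)-r_k(y)\|\le1/k$. Thus $r_k$ converges uniformly to a continuous map $r:U\to Z$, with $r(y)\le r_k(y)\le y$. If $z\in Z$ and $z\le r(y)$, then $\|r_k(y)-z\|\le1/k$ for all $k$, so $z=r(y)$. Hence $r(U)\subset M$.

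Extend $r$ by the identity on $M$. If $y_k\in U\cup M$ converges to $w\in M$, the points $r(y_k)$ lie in a compact section, and all their cluster points belong to $Z_w=\{w\}$. So the extension is continuous.

By (3), the map $\Theta(y):=(\pi y,\ |\pi y|^2+h(y))$ is a homeomorphism of $\mathbb R^n$. It carries $U$ onto the strict epigraph of the strictly convex function $|\cdot|^2$, and $M$ into its graph. Therefore $\Theta(U\cup M)$ is convex. Convex subsets of $\mathbb R^n$ are absolute retracts (Dugundji 1951), and so are their retracts. Hence $M$ is an absolute retract, and in particular it is locally contractible. For $a\in M$, the map
$$(t,w)\mapsto r\big(\Theta^{-1}((1-t)\Theta(w)+t\Theta(a))\big)$$
contracts $M$ to $a$ and keeps $a$ fixed. □

**Remark 4.3** Under the hypotheses of Popovici (2007, Corollary 4.3), the upper image has compact sections by Proposition 4.2 of that paper. Theorem 4.3 therefore contains that corollary. By Theorem 4.2(b), the number $n-1$ is optimal for contractibility as well.

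Finally, we return to explicit quasiconvexity. A function $\varphi$ on a convex set is *explicitly $C$-quasiconvex* if $\varphi(x)\le y$ and $\varphi(x')<y$ imply $\varphi((1-t)x+tx')<y$ for all $t\in\,]0,1[$.

**Corollary 4.1** *Let $C$ be a relatively solid convex cone. Suppose that, for all $(x,v),(x',v')\in\operatorname{gr}F$, the map $F\circ\ell_{x,x'}$ has an explicitly $C$-quasiconvex selection $\varphi$ which is $C$-upper semicontinuous at $0$ and satisfies $\varphi(0)\le v$ and $\varphi(1)\le v'$. Then $\operatorname{WMin}(F(S)+C)$ is $C$-radiant, and (SVOP) is Pareto reducible in the sense of Proposition 4.1. If, in addition, $C\subset\mathbb R^n$ is proper and $F(S)+C$ has compact sections, then $\operatorname{Min}F(S)$ is an absolute retract.*

*Proof* If $(v,v',B)$ is admissible, explicit $C$-quasiconvexity gives $\varphi(t)<b$ for all $b\in B$ and $t\in\,]0,1[$. By Proposition 2.1(a), $F(S)$ has property $(D)$. Now apply Theorem 4.1(a), Proposition 4.1 and Theorem 4.3. □
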